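\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sphere}{S^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wbar}{\overline W}

\title{Approximating the Euclidean Ball by Minkowski Symmetrizations in High Dimensions: The Sharp Threshold $2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Minkowski symmetrization replaces a convex body by the average of the body and one of its mirror images. Klartag proved in 2002 that $5n$ such steps turn any convex body in $\R^n$ into a Euclidean ball, up to a relative error that tends to zero with the dimension. The known lower bound is $n-1$.

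We show that the optimal number is $(2+o(1))n$. For the upper bound, we symmetrize along two orthonormal bases, which averages the body over a two-stage structured Hadamard rotation. In a suitable position, these $2n$ steps give error $O(\sqrt{\log\log n/\log n})$. For the lower bound, we construct a body that needs at least $(2-C/\log(1/\eps))n$ steps to reach error $\eps\in[1/n,1/4]$, however the directions are chosen.

We also show that $(1+\delta)n$ steps suffice to come within a constant factor of a ball, the factor depending only on $\delta$. Thus the optimal coefficient is $1$ for bounded distortion and $2$ for vanishing distortion. The exact coefficient for a fixed error remains open.
\end{abstract}

\section{Introduction}

Symmetrization is a classical way to compare a convex body with a Euclidean ball. For a unit vector $u\in\R^n$, let $\pi_u$ be the reflection in $u^\perp$. The \emph{Minkowski symmetrization} of $K$ along $u$ is
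\[
\tau_uK=\tfrac12(K+\pi_uK).
\]
It preserves $M^*(K)$, the average of the support function $h_K(x)=\max_{y\in K}\ip xy$ over the unit sphere. Let $B$ be the Euclidean unit ball. We call $K$ \emph{$\eps$-round} if
\[
(1-\eps)M^*(K)B\subset K\subset(1+\eps)M^*(K)B.
\]
Let $N(n,\eps)$ be the least $m$ such that every convex body in $\R^n$ can be made $\eps$-round by at most $m$ symmetrizations. The directions may depend on the body.

Klartag \cite{K02} proved that $N(n,\eps)\le5n-4$ for $\eps$ of order $\log\log n/\sqrt{\log n}$. In the other direction, a segment needs $n-1$ steps to become full-dimensional \cite[Section~5]{K04}. We know of no later improvement of either coefficient.

It is natural to group the steps into \emph{stages}, each using the vectors of an orthonormal basis. One stage is not enough, since it turns a segment into a box. Two stages, along bases related by a Walsh--Hadamard matrix $H$, average the support function over the random rotation
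\begin{equation}\label{eq:T}
T=\frac1nHD_1HD_2,
\end{equation}
where $D_1,D_2$ are independent random sign diagonals. Zilca and Mendelson \cite{ZM} showed that each coordinate of $Tx$ is close in law to a coordinate of a uniform point on the sphere, uniformly over unit vectors $x$. They also showed that the full law of $Te_1$ stays far from uniform. The first fact suggests that two stages might suffice, while the second is an obstacle. This leads to the question we answer:

\begin{quote}
What is the smallest constant $a$ such that $(a+o(1))n$ Minkowski symmetrizations make every convex body $o(1)$-round?
\end{quote}

\subsection{What we prove}

The answer is $a=2$. Put $\omega_n=\sqrt{\log\log n/\log n}$. There is an absolute constant $C$ such that, for all large $n$ and $C\omega_n\le\eps\le1/4$,
\[
\left(2-\frac{C}{\log(1/\eps)}\right)n\le N(n,\eps)\le2n.
\]
The upper bound is Theorem~\ref{thm:positive} and the lower bound is Theorem~\ref{thm:negative}. The lower bound allows arbitrary directions, with no orthogonality assumption.

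We also describe what happens on either side of the threshold. With $4n$ steps, the error drops to $O(\sqrt{\log n/n})$. For fixed $\eps$ and large $n$, already $(2-c\eps^3)n$ steps suffice. Finally, $(1+\delta)n$ steps produce a body between $c(\delta)M^*(K)B$ and $CM^*(K)B$. The last two statements form Theorem~\ref{thm:below}.

\subsection{Why this matters}

The results identify the optimal coefficient in Klartag's theorem under both usual meanings of ``approximate ball,'' and the two answers differ. They also give an extremal property of \eqref{eq:T}. This rotation is a product of $2n$ reflections, each applied with probability $1/2$, and no such product of length $(2-\delta)n$ can do the same job.

\subsection{Limitations}

Our directions are obtained by probabilistic arguments, and the constants are not optimized. We do not claim that $\omega_n$ is the best error attainable with $2n$ steps. For fixed $\eps$, our bounds on $2-N(n,\eps)/n$ do not match.

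\section{Related work}

We group earlier work by the operation studied, and then list the arguments that we borrow.

\paragraph{Minkowski symmetrization}
Bourgain, Lindenstrauss and Milman \cite{BLM} showed that $Cn\log n+C(\eps)n$ random steps suffice in high dimensions. For independent random directions the logarithm is necessary \cite{K00}. The closest work to ours is \cite{K02}, which introduced symmetrization along random and Walsh-type bases to remove the logarithm. Its last step combines a second-moment estimate like \eqref{eq:cov}, concentration on the orthogonal group, and a net. We use the same three ingredients. In \cite{K02} they are preceded by three stages that reduce the diameter, and we dispense with those stages. For arbitrary accuracy, Klartag \cite{K04} proved $N(n,\eps)\le Cn\log(1/\eps)$.

\paragraph{Steiner symmetrization}
Klartag and Milman \cite{KM} proved that $(2+\delta)n$ Steiner symmetrizations bring any body within a constant factor of a ball. That result concerns a different operation and bounded distortion, and we do not use it.

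\paragraph{Structured Hadamard rotations}
The marginal bounds of \cite{ZM} come from conditioning on $D_2$. A coordinate of $Tx$ then becomes a sum of independent signs with small coefficients. This idea drives our upper bound. We apply it to a generic marginal of dimension about $n^{1/10}$, where the conditional covariance must also be controlled. Ben-Basat et al.\ \cite{BB} study related approximations for quantization. Gaussian behavior of generic marginals is classical for a single distribution \cite{DF}; we need one marginal that works for every input $x$.

\paragraph{Other borrowed arguments}
The telescoping identity in Lemma~\ref{lem:expansion} is familiar from the Kaczmarz algorithm \cite{KwM}. The comparison of orthogonal and Gaussian matrices in Appendix~\ref{app:one} is due to Marcus and Pisier \cite{MP}, and the sequential coupling there follows Talagrand \cite{Tal}.

\section{Setup and preliminaries}

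A convex body here is any nonempty compact convex set. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\hs\cdot$ for the Hilbert--Schmidt norm, $P_E$ for orthogonal projection onto $E$, and $G$ for a standard Gaussian vector in $\R^n$. Random signs are independent and uniform.

Put $\ell=\sqrt n\,M^*(K)$. We may assume $\ell>0$, since otherwise $K$ is a point. As $\sqrt{n-1}\le\E|G|\le\sqrt n$,
\begin{equation}\label{eq:ell}
(1-1/n)\ell\le\E h_K(G)\le\ell.
\end{equation}
If $K\subset RB$, then $h_K$ is $R$-Lipschitz. If $0\in K$, we may take $R=\sqrt{2\pi}\,\ell$, because $h_K(G)\ge\ip yG_+$ for every $y\in K$.

\subsection{Symmetrization as a random product}

For unit vectors $u_1,\dots,u_m$, put $P_j=I-u_ju_j^\top$. With random signs $\xi_j$, let
\begin{equation}\label{eq:W}
W=(P_1+\xi_1u_1u_1^\top)\cdots(P_m+\xi_mu_mu_m^\top).
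\end{equation}
The $j$th factor is either $I$ or $\pi_{u_j}$. By induction, the body $K'=\tau_{u_m}\cdots\tau_{u_1}K$ satisfies
\begin{equation}\label{eq:average}
h_{K'}(x)=\E h_K(Wx).
\end{equation}
It is $\eps$-round exactly when $|h_{K'}-M^*(K)|\le\eps M^*(K)$ on $\sphere$. If $n$ consecutive directions form an orthonormal basis, then $\E W=0$, and translating $K$ does not change $K'$. We may therefore assume $0\in K$ in all upper bounds.

\subsection{Two stages and their second moments}

Fix an orthogonal matrix $Q$ with $|Q_{ij}|\le\sqrt{2/n}$. One may take $Q=H/\sqrt n$ when $n$ is a power of two. In any dimension one may take the Hartley matrix
\[
Q_{ij}=n^{-1/2}\bigl(\cos(2\pi ij/n)+\sin(2\pi ij/n)\bigr).
\]
For $x\in\sphere$, define
\[
Z=\sqrt n\,QD_2x,\qquad X=D_1Z.
\]
Let $U$ be orthogonal. Symmetrizing along the columns of $U$ and then those of $UQ$ gives $W=UD_1QD_2(UQ)^\top$, so
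\begin{equation}\label{eq:two}
\sqrt n\,h_{K'}(UQx)=\E h_K(UX).
\end{equation}
Each $Z_j$ is a weighted sum of random signs with variance at most $2$. Hence
\begin{equation}\label{eq:cov}
|X|=\sqrt n,\qquad \E XX^\top=\diag(\E Z_j^2)\preceq2I,\qquad \E|Z_j|^3\le C.
\end{equation}

\subsection{Standard inequalities}

We use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item If $U$ is Haar distributed on $SO(n)$, $n\ge3$, and $F$ is $\lambda$-Lipschitz for $\hs\cdot$, then $\Prob(|F(U)-\E F(U)|>t)\le2e^{-cnt^2/\lambda^2}$ \cite[Theorem~5.17]{Meckes}.
\item If $F$ is $\lambda$-Lipschitz on $\R^n$, then $\Prob(|F(G)-\E F(G)|>t)\le2e^{-t^2/(2\lambda^2)}$ \cite[Chapter~1]{LT}.
\item (Sudakov) If $y_1,\dots,y_k$ have pairwise distances at least $r$, then $\E\max_i\ip{y_i}G\ge cr\sqrt{\log k}$ \cite[Theorem~3.18]{LT}.
\item (Talagrand) Any random vector $Y$ in $\R^n$ can be coupled with $G$ so that $\E|Y-G|^2$ is at most twice the relative entropy of $Y$ with respect to $G$ \cite{Tal}.
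\item (Kashin) For $\delta\in(0,1)$ there is $\eta>0$ such that, for large $n$, some subspace $E$ of dimension $\lfloor\delta n\rfloor$ satisfies $\|z\|_1\ge2\eta\sqrt n\,|z|$ for all $z\in E\cup E^\perp$ \cite[Chapter~6]{Pisier}.
\end{enumerate}
We also use that $\sphere$ has a $\gamma$-net of size at most $(3/\gamma)^n$ for $0<\gamma\le1$.

\begin{lemma}\label{lem:thin}
For $2\le k\le n$ there is a $k$-dimensional subspace $E$ such that $P_{E^\perp}K\subset rB$, where $r=C\ell/\sqrt{\log k}$.
\end{lemma}

\begin{proof}
If $C$ is large, then (F3) and \eqref{eq:ell} show that a maximal $r$-separated subset of $K$ has fewer than $k$ points. Every point of $K$ is within $r$ of this subset. Take $E$ to contain it.
\end{proof}

\section{Positive results: two stages suffice}

\begin{theorem}[Two-stage approximation]\label{thm:positive}
For all sufficiently large $n$ and every convex body $K\subset\R^n$, the following hold.
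\begin{enumerate}[label=\textup{(\roman*)}]
\item For some orthogonal $U$, the $2n$ symmetrizations along the columns of $U$ and then of $UQ$ make $K$ $C\omega_n$-round.
\item A further $2n$ symmetrizations make it $C\sqrt{\log n/n}$-round.
\end{enumerate}
\end{theorem}

\subsection{Interpretation}

The matrix $U$ has to depend on $K$. Take $Q=H/\sqrt n$ and $x=e_1$. As observed in \cite{ZM}, the output is then uniform on the vertices of a cube; in our notation, $X\in\{\pm1\}^n$. For $K=U[-1,1]^n$, formula \eqref{eq:two} gives $h_{K'}(UQe_1)=\sqrt n$, whereas $M^*(K)\sim\sqrt{2n/\pi}$. The theorem says that, for a given body, one position avoids this obstruction for all inputs at once.

\subsection{Proof roadmap}

By Lemma~\ref{lem:thin}, the support function varies slowly outside a low-dimensional subspace $E$. We choose $U$ in two parts. The first part makes the marginal of $UX$ on $E$ nearly Gaussian for every input. The second is a random rotation of $E^\perp$. By \eqref{eq:cov}, the average \eqref{eq:two} depends so weakly on this rotation that concentration survives a union bound over a net of inputs.

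\subsection{Proofs of the upper bounds}

\paragraph{Marginal approximation}
Put $k=\lfloor n^{1/10}\rfloor$, and let $G^{(k)}$ be standard Gaussian in $\R^k$.

\begin{lemma}\label{lem:marginal}
There is a $k\times n$ matrix $A$ with orthonormal rows such that, for every $x\in\sphere$ and every $1$-Lipschitz $f:\R^k\to\R$,
\[
|\E f(AX)-\E f(G^{(k)})|\le Cn^{-1/20}.
\]
\end{lemma}

\begin{proof}
For $p,q\le n$, let $\Lambda_{pq}$ be the diagonal matrix with entries $nQ_{jp}Q_{jq}$, $j\le n$. Its operator norm is at most $2$ and its trace is $n\delta_{pq}$. Let $A$ consist of the first $k$ rows of a Haar matrix in $SO(n)$, and set
\[
\Delta_{pq}=A\Lambda_{pq}A^\top-\delta_{pq}I_k.
\]
Every entry of $A$ and of $\Delta_{pq}$ is a centered $4$-Lipschitz function of the Haar matrix. By (F1) and a union bound, we can fix $A$ so that all these entries have absolute value at most $b=C\sqrt{\log n/n}$. The columns $a_j$ of $A$ and the matrices $\Delta_{pq}$ then satisfy
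\[
\sum_j|a_j|^3\le k\max_j|a_j|\le k^{3/2}b,
\qquad
\hs{\Delta_{pq}}\le kb.
\]

Fix $x$ and $f$, and condition on $D_2$. Then $AX$ is a sum of the vectors $Z_ja_j$ with independent random signs. Its conditional covariance is $\Sigma=A\diag(Z_j^2)A^\top$.

For $\sigma>0$ let $f_\sigma(y)=\E f(y+\sigma G^{(k)})$. Then $|f_\sigma-f|\le\sigma\sqrt k$. Placing one derivative on $f$ and two on the Gaussian density gives $|\partial_v^3f_\sigma|\le C|v|^3/\sigma^2$. Replace the signs by independent standard Gaussians one at a time. The first two moments agree, so by Taylor's formula the $j$th replacement changes the expectation of $f_\sigma$ by at most $C|Z_ja_j|^3/\sigma^2$. The final sum has the law of $\Sigma^{1/2}G^{(k)}$, and
\[
\E\bigl[|(\Sigma^{1/2}-I_k)G^{(k)}|\bigm|D_2\bigr]\le\hs{\Sigma^{1/2}-I_k}\le\hs{\Sigma-I_k}.
\]
Averaging over $D_2$ and using \eqref{eq:cov}, we obtain
\begin{equation}\label{eq:lindeberg}
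|\E f(AX)-\E f(G^{(k)})|\le2\sigma\sqrt k+Ck^{3/2}b/\sigma^2+\E\hs{\Sigma-I_k}.
\end{equation}

Write $D_2=\diag(\zeta)$. Then
\[
\Sigma-I_k=\sum_px_p^2\Delta_{pp}+2\sum_{p<q}\zeta_p\zeta_qx_px_q\Delta_{pq}.
\]
The first sum has norm at most $kb$. The products $\zeta_p\zeta_q$, $p<q$, are orthonormal, so the second term has mean square norm at most $2k^2b^2$. Thus $\E\hs{\Sigma-I_k}\le3kb$. Take $\sigma=n^{-1/10}$ in \eqref{eq:lindeberg}.
\end{proof}

\paragraph{The mean over the remaining rotation}
Write $h=h_K$. Choose coordinates so that the subspace in Lemma~\ref{lem:thin} is $\R^k\times\{0\}$. On $\R^k\times\R^{n-k}$, the function $h$ is $C\ell$-Lipschitz in its first argument and $r$-Lipschitz in its second, where $r\le C\ell/\sqrt{\log n}$.

Complete $A$ to an orthogonal matrix by a block of rows $A'$. For $V$ Haar distributed on $SO(n-k)$, set
\[
U=\begin{pmatrix}A\\VA'\end{pmatrix},
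\qquad
F_x(V)=\E_Xh(AX,VA'X).
\]
Let $G'$ be an independent standard Gaussian vector in $\R^{n-k}$. Given $X$, the vector $VA'X$ has the law of $|A'X|\,G'/|G'|$. Since $|AX|^2+|A'X|^2=n$,
\[
\E\bigl||A'X|-|G'|\bigr|
\le\frac{\E|AX|^2+\E\bigl||G'|^2-n\bigr|}{\sqrt n}
\le\frac{3k+\sqrt{2n}}{\sqrt n}\le5.
\]
Hence $|\E F_x(V)-\E h(AX,G')|\le5r$. Apply Lemma~\ref{lem:marginal} to the $C\ell$-Lipschitz function $y\mapsto\E h(y,G')$, and use \eqref{eq:ell}. For every $x\in\sphere$, this gives
\begin{equation}\label{eq:mean}
|\E F_x(V)-\ell|\le C\ell/\sqrt{\log n}.
\end{equation}

\paragraph{Uniformity over inputs}
By \eqref{eq:cov},
\[
|F_x(V)-F_x(V')|\le r\,\E|(V-V')A'X|\le\sqrt2\,r\hs{V-V'}.
\]
Take a $(1/\log n)$-net of $\sphere$ with at most $(3\log n)^n$ points. Apply (F1) with $t=Cr\sqrt{\log\log n}$ and a union bound. Together with \eqref{eq:mean}, this gives a $V$ such that $|F_x(V)-\ell|\le C\omega_n\ell$ at every net point.

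By \eqref{eq:two}, the sublinear function $p(x)=h_{K'}(UQx)/M^*(K)$ satisfies $|p-1|\le C\omega_n$ on the net. It is Lipschitz with constant $\lambda=\max_{\sphere}p$. Thus $\lambda\le1+C\omega_n+\lambda/\log n$, so $\lambda\le2$ for large $n$. It follows that $|p-1|\le C\omega_n+2/\log n$ on all of $\sphere$. This proves (i).

\paragraph{Two further stages}
The body $K'$ lies in $2M^*(K)B$. Let $U$ now be Haar distributed on $SO(n)$. For each $x$, the function $U\mapsto\E_Xh_{K'}(UX)$ has mean $\ell$ and is $3M^*(K)$-Lipschitz by \eqref{eq:cov}. By (F1), some $U$ keeps it within $CM^*(K)\sqrt{\log n}$ of $\ell$ for all $x$ in a $(1/n)$-net. Dividing by $\ell$ and extending from the net as above proves (ii).\qed

\section{Negative result: fewer steps leave a spike}

We next show that the coefficient $2$ cannot be lowered by any choice of directions.

\begin{theorem}[Lower bound for arbitrary directions]\label{thm:negative}
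For all sufficiently large $n$ there is an origin-symmetric convex body $K\subset\R^n$, with nonempty interior, that has the following property. If $1/n\le\eps\le1/4$ and $m$ Minkowski symmetrizations make $K$ $\eps$-round, then
\[
m\ge\left(2-\frac C{\log(1/\eps)}\right)n.
\]
\end{theorem}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
If $\eps_n\to0$ and $\eps_n\ge C\omega_n$, then $N(n,\eps_n)/n\to2$. In particular, this holds at the accuracy $\log\log n/\sqrt{\log n}$ of \cite{K02}.
\end{theorem}

\paragraph{Where does the number two come from?}
A single stage sends each of its basis vectors to only two points. For a general sequence, a direction $u_j$ retains part of this behavior unless it is averaged away by the steps before it or by the steps after it. In a weighted count, about $n$ directions survive the earlier steps and about $n$ survive the later ones. With fewer than $2n$ directions, these two groups overlap.

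\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Theorem~\ref{thm:positive} gives $N(n,\eps_n)\le2n$, and Theorem~\ref{thm:negative} gives $N(n,\eps_n)\ge(2-o(1))n$.
\end{proof}

\subsection{Roadmap of the proof of Theorem~\ref{thm:negative}}

\noindent\textbf{Step 1: expand in the signs.}
A trace identity shows that either $\E W$ is large, or many terms of degree one in \eqref{eq:W} are large.

\smallskip\noindent\textbf{Step 2: find a heavy marginal.}
For a Gaussian vector $g$, we select a few of these terms that correlate unusually well with $g$. When their signs agree, they make $\ip g{Wx}$ large for a suitable $x$.

\smallskip\noindent\textbf{Step 3: build one body for all sequences.}
We attach $n^3$ pairs of Gaussian spikes to the ball. They barely change the mean width, but every short sequence leaves a trace of at least one spike.

\medskip
For the product \eqref{eq:W}, define $\Wbar=\E W=P_1\cdots P_m$ and
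\[
\alpha_j=P_1\cdots P_{j-1}u_j,\qquad
\beta_j=P_m\cdots P_{j+1}u_j,\qquad
c_{jl}=\ip{u_j}{P_{j+1}\cdots P_{l-1}u_l}\quad(j<l).
\]
Note that $|\alpha_j|,|\beta_j|\le1$. Put $L=4\sqrt{\log n}$. The first of the next two lemmas is proved in Appendix~\ref{app:expansion}.

\begin{lemma}\label{lem:expansion}
For $j_1<\dots<j_t$ with $t\ge1$,
\begin{equation}\label{eq:fourier}
\E[\xi_{j_1}\cdots\xi_{j_t}W]=c_{j_1j_2}\cdots c_{j_{t-1}j_t}\,\alpha_{j_1}\beta_{j_t}^\top.
\end{equation}
Moreover,
\begin{equation}\label{eq:bessel}
\sum_j\alpha_j\alpha_j^\top\preceq I,\qquad
\sum_j\beta_j\beta_j^\top\preceq I,\qquad
\sum_{l:\,l>j}c_{jl}^2\le1,\qquad
\sum_{j:\,j<l}c_{jl}^2\le1,
\end{equation}
and
\begin{equation}\label{eq:overlap}
\sum_j|\alpha_j|^2|\beta_j|^2\ge2n-m-2\hs{\Wbar}^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:heavy}
Let $n$ be sufficiently large. Fix $u_1,\dots,u_m$, and suppose that $\delta=2-m/n\ge1/\log n$. With probability at least $1/2$, a standard Gaussian vector $g$ satisfies
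\[
\max_{x\in\sphere}\E_W\left(\frac{|\ip g{Wx}|}L-1\right)_+\ge e^{-C/\delta}.
\]
\end{lemma}

\subsection{Proof of the negative theorem}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Suppose first that $\hs{\Wbar}^2\ge\delta n/4$. The variable $|\Wbar^\top g|^2$ has mean $\hs{\Wbar}^2$ and variance at most twice that. By Chebyshev's inequality, $|\Wbar^\top g|\ge2L$ with probability at least $1/2$. For $x=\Wbar^\top g/|\Wbar^\top g|$, Jensen's inequality shows that the expectation in the lemma is at least $1$.

Suppose now that $\hs{\Wbar}^2<\delta n/4$. The sum in \eqref{eq:overlap} is then at least $\delta n/2$. Since $m\le2n$, the set
\[
J=\{j:|\alpha_j|^2|\beta_j|^2\ge\delta/8\}
\]
has at least $\delta n/4$ elements.

Put $\eta=n^{-1/4}$. Say that $j<l$ \emph{conflict} if one of $|\ip{\alpha_j}{\alpha_l}|$, $|\ip{\beta_j}{\beta_l}|$, $|c_{jl}|$ exceeds $\eta$. By \eqref{eq:bessel}, each index conflicts with at most $4\sqrt n$ others. Greedy selection gives a set $J'\subset J$ without conflicts, of size at least $\sqrt n/(20\log n)$. For $j\in J'$ let $\hat\alpha_j=\alpha_j/|\alpha_j|$ and $\hat\beta_j=\beta_j/|\beta_j|$. For distinct $j,l\in J'$,
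\begin{equation}\label{eq:orthogonal}
|\ip{\hat\alpha_j}{\hat\alpha_l}|,\ |\ip{\hat\beta_j}{\hat\beta_l}|\le8\eta/\delta\le8n^{-1/4}\log n.
\end{equation}

Let $s=\lceil C_0/\delta\rceil=O(\log n)$, where the absolute constant $C_0$ is fixed below. Split $J'$ into $s$ groups, each of size at least $n^{1/4}$. The vectors $\hat\alpha_j$ are $1$-separated. By (F3), the maximum of $\ip g{\hat\alpha_j}$ over a group has mean at least $2c_0L$, where $c_0>0$ does not depend on $C_0$. By (F2), this maximum is below $c_0L$ with probability at most $2n^{-8c_0^2}$. Also, $|\ip g{\alpha_j}|>L$ has probability at most $2n^{-8}$ for each $j$. Hence, with probability at least $1/2$, there is a set $S\subset J'$ of size $s$ such that
\[
c_0L|\alpha_j|\le\ip g{\alpha_j}\le L\qquad(j\in S).
\]

Fix such $g$ and $S$, and put $v=\sum_{j\in S}\hat\beta_j$. By \eqref{eq:orthogonal}, for large $n$ we have $|v|\le2\sqrt s$ and $\ip{\hat\beta_j}v\ge1/2$ for $j\in S$. With $x=v/|v|$,
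\begin{equation}\label{eq:linear}
\sum_{j\in S}\ip g{\alpha_j}\ip{\beta_j}x
\ge\frac{c_0L}{4\sqrt s}\sum_{j\in S}|\alpha_j||\beta_j|
\ge\frac{c_0L}4\sqrt{\frac{s\delta}8}\ge3L,
\end{equation}
once we take $C_0=1152/c_0^2$.

Consider the multilinear polynomial
\[
\varphi(\xi_S)=\E\bigl[\ip g{Wx}\bigm|\xi_j,\ j\in S\bigr].
\]
By \eqref{eq:fourier}, its coefficients of degree one are the summands on the left of \eqref{eq:linear}. Its coefficients of degree at least two have total absolute value at most $L\sum_{t\ge2}s^t\eta^{t-1}\le L$. Therefore
\[
\tfrac12\bigl(\varphi(1,\dots,1)-\varphi(-1,\dots,-1)\bigr)\ge2L,
\]
and $|\varphi|\ge2L$ for at least one choice of $\xi_S$. By conditional Jensen's inequality, the expectation in the lemma is at least $2^{-s}\ge e^{-C/\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $g_1,\dots,g_{n^3}$ be independent standard Gaussian vectors, and let $K$ be the convex hull of $B$ and the points $\pm g_i/L$. For $\theta\in\sphere$,
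\begin{equation}\label{eq:spikes}
h_K(\theta)=1+\max_i\left(\frac{|\ip{g_i}\theta|}L-1\right)_+.
\end{equation}
Each term in the maximum has expectation at most $e^{-L^2/2}=n^{-8}$. Thus $M^*(K)\ge1$ and $\E M^*(K)\le1+n^{-5}$. By Markov's inequality and (F2), with probability tending to one,
\begin{equation}\label{eq:body}
M^*(K)\le1+n^{-4},\qquad K\subset\sqrt n\,B.
\end{equation}

Fix an $n^{-4}$-net of $\sphere$ of size at most $(3n^4)^n$. There are at most $e^{Cn^2\log n}$ sequences of net points of length $m\le(2-1/\log n)n$. For each sequence, the probability that all the $g_i$ fail the conclusion of Lemma~\ref{lem:heavy} is at most $2^{-n^3}$. We can therefore fix the $g_i$ so that \eqref{eq:body} holds and every such sequence has a successful $g_i$. By \eqref{eq:average} and \eqref{eq:spikes}, each of these sequences gives $\max_{\sphere}h_{K'}\ge1+e^{-C/\delta}$, where $\delta=2-m/n$.

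Now suppose that some $m$ directions make $K$ $\eps$-round. If $\delta=2-m/n<1/\log n$, the conclusion follows from $\eps\ge1/n$. Otherwise, replace each direction by a nearest net point. Since $\|\pi_u-\pi_{u'}\|_{\mathrm{op}}\le4|u-u'|$, this changes $W$ by at most $8n^{-3}$ in operator norm. By \eqref{eq:body}, it changes $h_{K'}$ by at most $8n^{-5/2}$ on the sphere. Hence
\[
1+e^{-C/\delta}-8n^{-5/2}\le(1+\eps)(1+n^{-4}).
\]
For large $n$ this gives $e^{-C/\delta}\le2\eps\le\sqrt\eps$, that is, $\delta\le2C/\log(1/\eps)$.
\end{proof}

\subsection{Upper bounds below the threshold}

When the error is not required to vanish, part of the second stage can be omitted. In particular, some correction term in Theorem~\ref{thm:negative} is necessary.

\begin{theorem}[A partial second stage]\label{thm:below}
Let $\delta,\eps\in(0,1/2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $n\ge n_0(\delta)$, at most $(1+\delta)n$ symmetrizations transform any convex body $K$ into a body $K'$ with $c(\delta)M^*(K)B\subset K'\subset CM^*(K)B$, where $c(\delta)>0$.
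\item For $n\ge n_0(\eps)$, we have $N(n,\eps)\le(2-c\eps^3)n$.
\end{enumerate}
\end{theorem}

The example of a segment shows that the coefficient $1$ in (i) is optimal. Both parts rest on the following lemma, proved in Appendix~\ref{app:one}. A seminorm is \emph{unconditional} if it is invariant under changes of coordinate signs. It is then nondecreasing in the absolute value of each coordinate.

\begin{lemma}\label{lem:one}
For large $n$, at most $n+2\sqrt n$ symmetrizations transform $K$ into a body whose support function, in suitable orthonormal coordinates, is $M^*(K)\,p$ for an unconditional seminorm $p$ with
\[
p(z)\le C|z|,\qquad \bigl|p(z)-|z|\bigr|\le C\omega_n\sqrt n\,\|z\|_\infty\qquad(z\in\R^n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Begin with the symmetrizations of Lemma~\ref{lem:one}. The inclusion in $CM^*(K)B$ persists under all later steps.

(i) Take $E$ and $\eta$ from (F5) with parameter $\delta/2$. For a unit vector $z\in E\cup E^\perp$, let $S=\{j:|z_j|\ge\eta/\sqrt n\}$. Then $2\eta\sqrt n\le\|z\|_1\le\eta\sqrt n+\sqrt{|S|}$. For large $n$, it follows that
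\[
p(z)\ge\frac\eta{\sqrt n}\,p(\mathbf 1_S)\ge\eta(\eta-C\omega_n)\ge\eta^2/2.
\]
Symmetrize along an orthonormal basis of $E$, and let $D$ be the corresponding random sign change. Write a unit vector as $z+z'$ with $z\in E$ and $z'\in E^\perp$. Since $Dz$ is symmetric, the new normalized support function at this vector is
\[
\E p(Dz+z')\ge\max\{\E p(Dz),\,p(z')\}\ge\eta^2/4.
\]
We used at most $n+2\sqrt n+\delta n/2\le(1+\delta)n$ steps.

(ii) Fix $\gamma\in(0,1/2)$ and put $q=\lceil\gamma n\rceil$. Let $\psi(w)$ be the Euclidean distance from $w$ to the cube $(\gamma n)^{-1/2}[-1,1]^n$. This function is $1$-Lipschitz and satisfies $\psi(w)^2\le\gamma n\|w\|_4^4$. A uniform unit vector $\theta$ has $\E\|\theta\|_4^4\le3/n$, so $\E\psi(\theta)\le\sqrt{3\gamma}$.

For Haar distributed $V\in SO(n)$, apply (F1) to the $\ell_4$ norms of the columns $v_i$, and to $\psi(Vy)$ for $y$ in a $\sqrt\gamma$-net of the unit sphere of $\R^q\times\{0\}$. For large $n$, we obtain a $V$ with
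\[
\|v_i\|_4^4\le C/n\quad(i\le n),\qquad
\psi\le C\sqrt{\gamma\log(1/\gamma)}\quad\text{on }B\cap\operatorname{span}(v_1,\dots,v_q).
\]
Symmetrize along $v_{q+1},\dots,v_n$. At a unit vector $\sum_ix_iv_i$, the new normalized support function is $\E p(z+z')$, where $z=\sum_{i>q}\xi_ix_iv_i$ and $z'=\sum_{i\le q}x_iv_i$. We have
\[
\E\|z\|_4^4\le3\sum_j\Bigl(\sum_ix_i^2V_{ji}^2\Bigr)^2\le3\sum_ix_i^2\|v_i\|_4^4\le C/n,
\]
so $\E\psi(z)\le C\sqrt\gamma$. The unit vector $z+z'$ is within $\psi(z)+\psi(z')$ of a vector of $\ell_\infty$ norm at most $2/\sqrt{\gamma n}$. Lemma~\ref{lem:one} therefore gives
\[
|\E p(z+z')-1|\le C\sqrt{\gamma\log(1/\gamma)}+C\omega_n/\sqrt\gamma.
\]
For $\gamma=c\eps^3$ with $c$ small, and for large $n$, this is at most $\eps$. We used at most $2n+2\sqrt n-q\le(2-\gamma/2)n$ steps.
\end{proof}

\section{Scope and implications of the threshold results}

\subsection{Fixed and vanishing accuracy}

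For fixed $\eps\le1/4$ and large $n$, Theorems~\ref{thm:negative} and~\ref{thm:below} give
\[
c\eps^3\le2-\frac{N(n,\eps)}n\le\frac C{\log(1/\eps)}.
\]
Thus a fixed error allows us to omit a positive fraction of the second stage, and this fraction must tend to zero with the error.

\subsection{Limits and further questions}

The correct order of that fraction is not determined here. We also leave open whether $2n$ steps always give a polynomially small error. Lemma~\ref{lem:marginal} has a polynomial rate, and the loss in our proof comes from Lemma~\ref{lem:thin}. Finally, \eqref{eq:overlap} is empty for $m\ge2n$, so lower bounds beyond the threshold need a different argument.

\appendix

\section{Auxiliary details for the negative theorem}\label{app:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Expand \eqref{eq:W}. The coefficient of $\xi_{j_1}\cdots\xi_{j_t}$ has the factor $u_ju_j^\top$ at the positions $j_1,\dots,j_t$ and the factor $P_j$ elsewhere. This is \eqref{eq:fourier}.

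Let $M_j=P_1\cdots P_j$ and $M_0=I$. Since $P_j$ is an orthogonal projection,
\[
M_{j-1}M_{j-1}^\top-M_jM_j^\top=M_{j-1}u_ju_j^\top M_{j-1}^\top=\alpha_j\alpha_j^\top.
\]
Summing, and then doing the same for the reversed sequence, gives
\begin{equation}\label{eq:telescope}
\sum_j\alpha_j\alpha_j^\top=I-\Wbar\,\Wbar^\top,\qquad
\sum_j\beta_j\beta_j^\top=I-\Wbar^\top\Wbar.
\end{equation}
This proves the first two bounds in \eqref{eq:bessel}. For the third, apply the first bound to the sequence $u_{j+1},\dots,u_m$ and evaluate the quadratic form at $u_j$. For the fourth, apply it to $u_{l-1},\dots,u_1$ and evaluate at $u_l$.

Taking traces in \eqref{eq:telescope} gives $\sum_j|\alpha_j|^2=\sum_j|\beta_j|^2=n-\hs{\Wbar}^2$. Since $ab\ge a+b-1$ for $a,b\in[0,1]$, inequality \eqref{eq:overlap} follows.
\end{proof}

\section{The effect of a single stage}\label{app:one}

For an $n\times n$ matrix $A$ with columns $A_j$, put $F_z(A)=\E_Dh_K(ADz)$, where $D$ is a random sign diagonal. This is an unconditional seminorm in $z$. If $K\subset RB$, then
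\begin{equation}\label{eq:weighted}
|F_z(A)-F_z(A')|\le R\Bigl(\sum_jz_j^2|A_j-A'_j|^2\Bigr)^{1/2}.
\end{equation}

\subsection{The radius after a random stage}

\begin{lemma}\label{lem:radius}
If $K\subset RB$ and $U$ is Haar distributed on $SO(n)$, then
\[
\E\max_{z\in\sphere}F_z(U)\le C\left(M^*(K)+R\sqrt{\log n/n}\right).
\]
\end{lemma}

\begin{proof}
Let $\Phi(A)=\max_{z\in\sphere}F_z(A)$. Changing the sign of a column does not affect $\Phi$, so we may take $U$ Haar distributed on $O(n)$. A standard Gaussian matrix has polar decomposition $\Gamma=US$ with independent factors and $\E S=\kappa I$. From $\E\tr S^2=n^2$, $\E\tr S^4\le3n^3$ and H\"older's inequality, $\kappa\ge\sqrt{n/3}$. Since $\Phi$ is convex and homogeneous, $\kappa\,\E\Phi(U)\le\E\Phi(\Gamma)$. It remains to show that
\begin{equation}\label{eq:gaussian}
\E\Phi(\Gamma)\le C\bigl(\ell+R\sqrt{\log n}\bigr).
\end{equation}

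First fix $y_1\ge\dots\ge y_n\ge0$. Let $\Phi_y(\Gamma)$ be the maximum of $F_y$ over all permutations of the columns of $\Gamma$, and let $Y$ be a maximizing matrix. The first $j$ columns of $Y$ are one of at most $n^j$ ordered selections of columns of $\Gamma$. Their density with respect to the standard Gaussian law is therefore at most $n^j$, and their relative entropy is at most $j\log n$.

Apply (F4) successively to the conditional law of each column of $Y$ given the preceding ones. This couples $Y$ with a standard Gaussian matrix $Y'$. By the chain rule for relative entropy,
\[
\sum_{i\le j}\E|Y_i-Y'_i|^2\le2j\log n\qquad\text{for every }j\le n.
\]
As $y$ is nonincreasing, summation by parts gives $\sum_iy_i^2\,\E|Y_i-Y'_i|^2\le2|y|^2\log n$. Also $\E F_y(Y')=|y|\,\E h_K(G)$. By \eqref{eq:weighted} and \eqref{eq:ell},
\begin{equation}\label{eq:profile}
\E\Phi_y(\Gamma)\le|y|\bigl(\ell+R\sqrt{2\log n}\bigr).
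\end{equation}

Polynomially many vectors $y$ suffice. Let $b=\lfloor\log_2n\rfloor+1$. For nonnegative integers $t_0,\dots,t_{b-1}$ with sum at most $3b$, define $y\ge0$ by
\[
y_j^2=\sum_{i:\,2^{i+1}>j}\frac{t_i}{b\,2^i}.
\]
There are at most $2^{4b}\le16n^4$ such vectors. Each is nonincreasing and has $|y|^2\le6$. If $z$ is a nonnegative nonincreasing unit vector, then $\sum_i2^iz_{2^i}^2\le2$. So the choice $t_i=\lceil b\,2^iz_{2^i}^2\rceil$ is admissible, and it gives $z\le y$ coordinatewise. Hence $\Phi\le\max_y\Phi_y$. Each $\Phi_y$ is $\sqrt6R$-Lipschitz by \eqref{eq:weighted}. Now (F2), a union bound and \eqref{eq:profile} give \eqref{eq:gaussian}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

Let $k=\lfloor\sqrt n\rfloor$, and take $E$ and $r$ from Lemma~\ref{lem:thin}, so that $K\subset P_EK+rB$. By Jensen's inequality, $\E h_K(P_EG)\le\ell$. Thus the spherical mean of $h_{P_EK}$ within $E$ is at most $\ell/\sqrt{k-1}$. Theorem~\ref{thm:positive}(i), applied in $E$, gives $2k$ directions in $E$ that bring $P_EK$ inside $(2\ell/\sqrt{k-1})B$. Symmetrization respects inclusions and Minkowski sums, and it fixes $B$. The same directions therefore bring $K$ inside $RB$, where
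\[
R=C\ell/\sqrt{\log n}=CM^*(K)\sqrt{n/\log n}.
\]
Replace $K$ by this body, which has the same value of $M^*$.

Now symmetrize along the columns of a Haar distributed $U\in SO(n)$, and put $p(z)=F_z(U)/M^*(K)$. By Lemma~\ref{lem:radius} and Markov's inequality, $p\le C|\cdot|$ with probability at least $1/2$.

For $z\in[-1,1]^n$, the variable $F_z(U)$ has mean $M^*(K)|z|$ and is $R$-Lipschitz in $U$ by \eqref{eq:weighted}. This cube has a $(1/\log n)$-net in the $\ell_\infty$ norm with at most $(3\log n)^n$ points. By (F1), with probability at least $3/4$, every net point satisfies
\[
\bigl|p(z)-|z|\bigr|\le CR\sqrt{\log\log n}/M^*(K)\le C\omega_n\sqrt n.
\]
Fix $U$ for which both events hold. Since $p$ is $C$-Lipschitz, the last estimate extends to the whole cube with an additional error $C\sqrt n/\log n$. Homogeneity completes the proof.\qed

\end{document}
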